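# CONJUGATE POINTS AND EXACT CONTROLLABILITY OF WAVES ON SURFACES BY NONNEGATIVE FORCES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The equation $u_{tt}-\Delta u+qu=f$ is considered on a closed surface, with $-\Delta+q$ positive definite and the constraint $f\geqslant0$. When the force may act everywhere, it is shown that any two states of finite energy can be joined, in a fixed large time and with $f\in L^1$, if and only if every geodesic has conjugate points. A sufficient geometric condition is given for forces confined to an open set. The proofs rest on a one-sided observability inequality. As applications, bounded nonlinear terms are treated, and square integrable controls are obtained on the round sphere.

## 1. *Introduction*

Open mapping theorems with a cone as constraint reduce the constrained controllability of a nonlinear system to that of a linear one. Klamka [**10**] made this reduction for cones with interior points, and Bian and Webb [**3**] showed that any closed convex cone will do. This matters because the natural requirement that a distributed force be nonnegative defines a cone with empty interior in $L^p$, $p<\infty$. The reduction leaves open which linear systems are exactly controllable under such a constraint. In finite dimensions, Brammer [**5**] gave a spectral test.

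For waves without constraint, exact controllability in the energy space follows from the geometric control condition, which asks that every geodesic meet the control region (see Rauch and Taylor [**13**], and Bardos, Lebeau and Rauch [**1**]). The closest work on nonnegative controls is that of Pighin and Zuazua [**11**], on Euclidean domains. They join states lying on sufficiently regular trajectories, in a time depending on the states. For free trajectories in two dimensions, they need two derivatives more than finite energy, which lets them work with a cone that has interior points. Abstract dual criteria for reachability under conic constraints are given by Pouchol, Trélat and Zhang [**12**].

In this paper, we study the problem in the energy space itself, on a closed surface, with $-\Delta+q$ positive definite and integrable controls. For forces acting on the whole surface, we prove that exact controllability in some time holds if and only if every geodesic has a pair of conjugate points. Thus it holds on every positively curved surface, and fails for every metric on the torus. When it fails, there are states in $H^{3/2}\times H^{1/2}$ which cannot be reached from rest in any time, even with a nonnegative measure as control. For forces confined to an open set $\omega$, it suffices that every geodesic pass through $\omega$ at some point and again at its $k$th conjugate point, where $k\equiv2\pmod4$.

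The sufficiency proof has two parts. A wave changes sign on passing through two caustics, and we use this to turn a lower bound for a wave into an upper bound for its integrals along rays. A cubic estimate then shows that a wave with these two bounds cannot concentrate its $L^2$ norm on a small set. As applications, we obtain global controllability with a bounded continuous nonlinear term, and we verify the linear hypothesis of [**3**, Theorem 4.5] for nonnegative $L^2$ controls on the round sphere.

## 2. *Preliminaries*

Throughout, $M$ is a smooth, compact, connected Riemannian surface without boundary, $SM$ is its unit tangent bundle, and $\omega\subset M$ is open and nonempty. The real function $q\in C^\infty(M)$ is such that $-\Delta+q$ is positive definite. Put
$$\Lambda=(-\Delta+q)^{1/2},\qquad P=\partial_t^2+\Lambda^2,\qquad \omega_T=(0,T)\times\omega .$$
A *wave* is a real smooth solution of $P\varphi=0$ on $\mathbb R\times M$. The norms
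$$\|\varphi\|_r^2=\|\Lambda^r\varphi(t)\|_{L^2}^2+\|\Lambda^{r-1}\varphi_t(t)\|_{L^2}^2$$
do not depend on $t$, and $\mathcal W^r$ denotes the corresponding completion. Each wave has the form $\varphi=2\operatorname{Re}e^{it\Lambda}u$, with $\|u\|_{L^2}=\|\varphi\|_0/2$.

We write $\varphi^\pm=\max(\pm\varphi,0)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We fix an even $\rho\in C_c^\infty(-2,2)$ with $0\leqslant\rho\leqslant1$ and $\rho=1$ on $[-1,1]$.

Geodesics have unit speed and are defined on $\mathbb R$. The one with initial velocity $v$ is $\gamma_v$. The *ray* through $(t,v)\in\mathbb R\times SM$ is the curve $x\mapsto(t+x,\gamma_v(x))$, and its *lift* is $x\mapsto(t+x,\gamma_v'(x))$. For compact $\mathcal K\subset\mathbb R\times SM$, let
$$N_{\mathcal K}(\varphi)=\sup_{(t,v)}\int_{\{x:\,(t+x,\gamma_v'(x))\in\mathcal K\}}|\varphi(t+x,\gamma_v(x))|\,dx .$$

If $K(x)$ is the Gauss curvature at $\gamma(x)$, the Jacobi equation along $\gamma$ is
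$$Y''+KY=0. \tag{2.1}$$
The $k$th *conjugate point* of $x$ is the $k$th zero after $x$ of a nontrivial solution of (2.1) vanishing at $x$.

DEFINITION 2.1. Let $\mathcal G$ be the set of $v\in SM$ such that, for some $k\equiv2\pmod 4$, the point $0$ has a $k$th conjugate point $0^*$ along $\gamma_v$, and $\gamma_v(0),\gamma_v(0^*)\in\omega$. We say that $\omega$ satisfies the *conjugate control condition* if every geodesic $\gamma$ has $\gamma'(x)\in\mathcal G$ for some $x$.

REMARK 2.2. Zeros of nontrivial solutions of (2.1) are simple, so $\mathcal G$ is open. On the round sphere, a geodesic returns to its starting point at the second conjugate point, so there the condition is just the geometric control condition.

PROPOSITION 2.3. *If every geodesic has a pair of conjugate points, then $\omega=M$ satisfies the conjugate control condition.*

*Proof.* Conjugate pairs persist under small changes of the geodesic. By compactness of $SM$, there is $l$ such that every geodesic segment of length $l$ contains such a pair. By Sturm's separation theorem, every real solution of (2.1) vanishes somewhere in each closed interval of length $l$. Hence $\mathcal G=SM$. □

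We recall the Lax parametrix and its standard properties, which follow from the calculus of Fourier integral operators [**9**, Chapters XXV and XXIX]. We write $z=(t,x)$, and $\nabla$ is the Riemannian gradient on $M$.

LEMMA 2.4. *Take coordinates near $x_0\in M$, and a real cutoff $\zeta_0$ supported in the chart and equal to $1$ near $x_0$. On each small neighbourhood $\Omega$ of $(0,x_0)$ there is an operator*
$$Eg(z)=\int_{\mathbb R^2}e^{iS(z,\xi)}b(z,\xi)g(\xi)\,d\xi ,$$
*where $b$ is a classical symbol of order $0$, and $S$ is real and positively homogeneous of degree $1$ in $\xi$, with $\partial_tS=|\nabla S|$ and $S(0,x,\xi)=x\cdot\xi$. It has the following properties.*

(i) $\|Eg\|_{L^2(\Omega)}+\|PEg\|_{L^\infty(\Omega)}\leqslant C\|g\|_{L^2}$.

(ii) *If $g=\widehat{\zeta_0u}$, then $\|e^{it\Lambda}u-Eg\|_{L^\infty(\Omega)}\leqslant C\|u\|_{H^{-1}}$.*

(iii) *Let $0\leqslant a\in C_c^\infty(\Omega)$ with $a(0,x_0)>0$, and let $\mu(\xi)\geqslant0$ be smooth and homogeneous of degree $0$ for $|\xi|\geqslant2$. With $g$ as in* (ii),
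$$\int aE(\mu g)\overline{Eg}=(Bu,u),$$
*where $B$ is a classical pseudodifferential operator of order $0$. Its principal symbol is nonnegative, and is positive at $(x_0,\xi)$ if $|\xi|\geqslant2$ and $\mu(\xi)>0$.*

We identify the direction of a covector $\xi$ with the unit vector $-\xi^\sharp/|\xi^\sharp|$, which is its velocity under $e^{it\Lambda}$. The next lemma combines the existence of defect measures [**7**] with Egorov's theorem.

LEMMA 2.5. *Let $u_n\to0$ weakly in $L^2(M)$. Along a subsequence, there is a measure $\nu\geqslant0$ on $SM$ with the following property. For every $t$ and every classical pseudodifferential operator $B$ of order $0$, the numbers $(Be^{it\Lambda}u_n,e^{it\Lambda}u_n)$ converge to the integral of the principal symbol of $B$ against $\nu_t$, the image of $\nu$ under the geodesic flow at time $t$.*

Low frequencies are dealt with by a familiar oscillation argument.

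LEMMA 2.6. *If $\varphi\in\mathcal W^0$ and $\varphi\geqslant0$ on $\mathbb R\times\omega$, then $\varphi=0$.*

*Proof.* For $0\leqslant a\in C_c^\infty(\omega)$, the function $t\mapsto\int a\varphi(t)$ is nonnegative and almost periodic. Its mean is zero because $\Lambda>0$, so it vanishes identically. Hence every eigenfunction component of $\varphi(0)$ and $\varphi_t(0)$ vanishes on $\omega$, and therefore on $M$ by elliptic unique continuation. □

## 3. *One-sided observability theorems*

In this section, we first bound the ray integrals of a wave that is bounded below, then prove the cubic estimate, and then combine the two.

We begin with a model equation. For $d\in\mathbb Z$, let $\Sigma^d$ consist of the smooth functions $A(x,\sigma,\eta)$ on $\mathbb R\times(\mathbb R^2\setminus\{0\})$ such that
$$A(x,\tau^2\sigma,\tau\eta)=\tau^dA(x,\sigma,\eta)\quad\text{for all }\tau>0 .$$
Let $\Sigma_c^d$ consist of those which vanish for large $|x|$. For real $K\in C^\infty(\mathbb R)$, put
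$$\hat L=2i\sigma\partial_x+\eta^2-K(x)\sigma^2\partial_\eta^2:\Sigma^d\longrightarrow\Sigma^{d+2}.$$

LEMMA 3.1. (i) *If $B\in\Sigma_c^{d+2}$ and $I$ is an open interval, there is $A\in\Sigma_c^d$ such that $\hat LA-B$ is supported in $\{x\in I\}$.*

(ii) *Suppose that $0$ has a $k$th conjugate point $0^*$ for* (2.1)*, with $k\equiv2\pmod4$, and let $U$ be a neighbourhood of $\{0,0^*\}$. Then there are $A\in\Sigma_c^{-2}$ and $0\leqslant m\in C_c^\infty(U)$ such that $m\geqslant1$ near $0$ and $\hat LA=m(x)$.*

*If $K$ depends smoothly on parameters, these choices can be made smoothly, locally in the parameters and with uniformly bounded supports in $x$.*

*Proof.* (i) At $\sigma=0$, $\pm\eta>0$, an element of $\Sigma^d$ has a Taylor series $\sum_j a_j^\pm(x)\sigma^j|\eta|^{d-2j}$. The operator $\hat L$ sends the $j$th term to $a_j^\pm\sigma^j|\eta|^{d+2-2j}$ plus terms of higher order in $\sigma$. Solving recursively and using Borel's lemma, we find $A_0\in\Sigma_c^d$ such that $B_0=B-\hat LA_0$ vanishes to infinite order at $\sigma=0$. By homogeneity, such vanishing is equivalent to $B_0(x,\pm1,\cdot)$ being a Schwartz function depending smoothly on $x$.

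For $\sigma=\pm1$, the equation $\hat LA=B_0$ is a Schrödinger equation with time $x$ and a real quadratic Hamiltonian. Its propagator is metaplectic. It is therefore unitary, preserves parity and the Schwartz class, and acts on that class smoothly in $x$ and in the parameters [**6**, Chapter 4]. By Duhamel's formula and homogeneous extension, there are solutions $A_+,A_-\in\Sigma^d$ which vanish for large negative $x$ and for large positive $x$ respectively. Take
$$A=A_0+\vartheta A_++(1-\vartheta)A_-,$$
where $\vartheta(x)$ decreases smoothly from $1$ to $0$ inside $I$.

(ii) Let $Y$ be a complex solution of (2.1) for which the constant $\operatorname{Im}(Y\overline{Y'})$ is positive. Then $Y$ and $Y'$ never vanish, and $\arg Y$ has negative derivative.

Let $x$ be near $0$, and let $x^*$ be its $k$th conjugate point. Since $\operatorname{Im}(Y(\cdot)\overline{Y(x)})$ is a nontrivial solution vanishing at $x$, we have
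$$\arg Y(x^*)=\arg Y(x)-k\pi .$$
In particular, $x\mapsto x^*$ is a local diffeomorphism. Every solution vanishing at $x$ vanishes at $x^*$, so $\kappa(x)=Y(x^*)/Y(x)$ does not depend on $Y$. As $k\equiv2\pmod4$, we have $\kappa>0$ and, for a continuous branch of the root,
$$Y(x)^{-1/2}+\kappa(x)^{1/2}Y(x^*)^{-1/2}=0. \tag{3.1}$$
Choose a smooth $\chi\geqslant0$ with small support and equal to $1$ near $0$. Define $m$ by
$$\int mh\,dx=\int\chi(x)\bigl(h(x)+\kappa(x)^{1/2}h(x^*)\bigr)\,dx\quad\text{for all continuous }h .$$
Then $m\in C_c^\infty(U)$ and $m\geqslant\chi$. By (3.1), $\int mY^{-1/2}dx=0$ for every $Y$ as above.

Apply the construction in (i) to $B=m$, taking $A_0$ even in $\eta$. For $\sigma=1$, direct calculation shows that the Gaussian
$$v(x,\eta)=Y'(x)^{-1/2}\exp\bigl(iY(x)\eta^2/2Y'(x)\bigr)$$
satisfies $\hat Lv=0$, and that $\int v\,d\eta$ is a constant multiple of $Y^{-1/2}$. Since $\hat L$ is formally symmetric, for large positive $x$ we obtain
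$$2i\int A_+(x,1,\eta)\overline{v(x,\eta)}\,d\eta=\iint(m-\hat LA_0)\bar v=\iint m\bar v=0 .$$
For fixed $x$, the ratio $Y/Y'$ takes every value in the upper half-plane, so these Gaussians span a dense subspace of the even functions in $L^2$. Thus $A_+(x,1,\cdot)=0$ for large $x$. The case $\sigma=-1$ is the same, with $\bar v$ in place of $v$. Hence $A=A_0+A_+$ is as required.

Every step, including Borel's lemma, allows smooth parameters. □

PROPOSITION 3.2. *Suppose that $\omega$ satisfies the conjugate control condition. For each compact $\mathcal K\subset\mathbb R\times\mathcal G$ there are $T,C$ such that, for every wave $\varphi$,*
$$N_{\mathcal K}(\varphi)\leqslant C\Bigl(\|\varphi\|_0+\sup_{(-T,T)\times\omega}\varphi^-\Bigr).$$

*Proof.* Every lifted ray meets both the compact set $\{0\}\times SM$ and the open set $\mathbb R\times\mathcal G$. We may therefore enlarge $\mathcal K$, within $\mathbb R\times\mathcal G$, so that its interior meets every lifted ray.

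We show that each $(t_0,v_0)\in\mathcal K$ has a compact neighbourhood $\mathcal N$ such that, for some $T$ and every $\varepsilon>0$,
$$N_{\mathcal N}(\varphi)\leqslant\varepsilon N_{\mathcal K}(\varphi)+C_\varepsilon\|\varphi\|_0+C\sup_{(-T,T)\times\omega}\varphi^- . \tag{3.2}$$
The proposition then follows by taking a finite cover of $\mathcal K$ and choosing $\varepsilon$ small.

Let $(t,v)$ be near $(t_0,v_0)$. All estimates below are uniform in $(t,v)$, by the last assertion of Lemma 3.1. Let $n(x)$ be a unit normal along $\gamma_v$, and pull back $P$ and $\varphi$ by
$$(x,s,y)\longmapsto\bigl(t+x+s,\ \exp_{\gamma_v(x)}(y\,n(x))\bigr).$$
For bounded $x$ and small $y$, this is a local diffeomorphism. The metric of $M$ becomes $J^2dx^2+dy^2$, with $J=1-K(x)y^2/2+O(y^3)$. Hence
$$P=\partial_s^2-\bigl(J^{-1}(\partial_x-\partial_s)\bigr)^2-J^{-1}\partial_yJ\partial_y+q=L+L_1+L_2,$$
where
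$$L=2\partial_x\partial_s-\partial_y^2-K(x)y^2\partial_s^2,\qquad L_1=c(x)y^3\partial_s^2 .$$
The operator $L_2$ is a combination, with smooth coefficients, of
$$y^4\partial_s^2,\quad y^2\partial_s\partial_x,\quad y^2\partial_s,\quad y\partial_y,\quad\partial_x^2,\quad\partial_x,\quad1 .$$

For $A\in\Sigma_c^d$, let $A^\flat$ be the inverse Fourier transform in $(\sigma,\eta)$ of $(1-\rho(\sigma^2+\eta^4))A$. Modulo smooth functions, the operators $\partial_x,\partial_s,\partial_y$ and multiplication by $s,y$ send $A^\flat$ to distributions of the same form, and change the degree by $0,2,1,-2,-1$ respectively. It follows that $A^\flat$ is smooth off the axis $s=y=0$. Moreover, $L$ corresponds to $\hat L$, the operator $L_1$ corresponds to an operator $\hat L_1$ raising the degree by $1$, and the operators listed in $L_2$ preserve the degree. By Plancherel's theorem, $A^\flat\in L^2$ if $d\leqslant-2$.

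Take $A$ and $m$ from Lemma 3.1(ii), with $\gamma_v(\operatorname{supp}m)\subset\omega$. Choose a short interval $I$ on whose closure the lifted ray lies in the interior of $\mathcal K$. By Lemma 3.1(i), there is $A_1\in\Sigma_c^{-3}$ such that
$$D=\hat LA_1+\hat L_1A\in\Sigma_c^{-1}$$
is supported in $\{x\in I\}$. Let $\zeta(s,y)$ be a cutoff with small support, equal to $1$ near $0$. Then
$$P\bigl(\zeta(A^\flat+A_1^\flat)\bigr)=m(x)\delta(s)\delta(y)+\zeta D^\flat+e,$$
where $e\in L^2$ has compact support. Pairing with $\varphi$, with respect to $J\,dx\,ds\,dy$, gives
$$\Bigl|\int m(x)\varphi(x,0,0)\,dx\Bigr|\leqslant C\int|\zeta D^\flat\varphi|+C\|\varphi\|_0 . \tag{3.3}$$
By dyadic decomposition and homogeneity,
$$D^\flat=\sum_{j\geqslant0}2^{-j}G_j,\qquad G_j=2^{3j}G(x,4^js,2^jy),$$
where $G$ is a Schwartz function of $(s,y)$, uniformly in $x$, and is supported in $\{x\in I\}$. We claim that
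$$\int|\zeta G_j\varphi|\leqslant CN_{\mathcal K}(\varphi)\quad\text{for all }j. \tag{3.4}$$

Fix $x_1\in I$, and consider the rays leaving the points $(x_1,s_1,y_1)$ with velocity normal to the curve $x=x_1$, in the direction of increasing $x$. If $I$ and $\operatorname{supp}\zeta$ are small, these rays foliate the region of integration, and there their lifts lie in $\mathcal K$. Along them, $|y|$ is comparable with $|y_1|$, $dy/dx=O(y_1)$, and
$$ds/dx=\bigl(J^2+(dy/dx)^2\bigr)^{1/2}-1=O(y_1^2).$$
Thus $|s|+y^2$ is comparable with $|s_1|+y_1^2$, and
$$|G_j|\leqslant C2^{3j}(1+4^j|s_1|+4^jy_1^2)^{-2}.$$
Integrating first along the rays, and then in $(s_1,y_1)$, proves (3.4).

We use (3.4) for $j\geqslant j_0$, and the Cauchy–Schwarz inequality for $j<j_0$. This bounds the right side of (3.3) by $C2^{-j_0}N_{\mathcal K}(\varphi)+C_{j_0}\|\varphi\|_0$. Finally, $m|\varphi|=m\varphi+2m\varphi^-$, and $m\geqslant1$ near $0$. This gives (3.2). □

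REMARK 3.3. The operator $L$ is the wave operator of the Penrose limit along the ray. The sign in (3.1) is the classical Maslov phase; see Harte and Drivas [**8**] for its derivation from Penrose limits, for Green's functions. Symbols with this parabolic homogeneity are modelled on those of Boutet de Monvel [**4**]. What we use is that the sign change gives a *nonnegative* source $m$ which radiates nothing to leading order.

We turn to the cubic estimate, in the setting of Lemma 2.4. For $\theta\in S^1$, put
$$X_\theta(z)=\partial_\xi S(z,\theta),\qquad s_\theta=\theta\cdot X_\theta=S(z,\theta),\qquad y_\theta=\theta^\perp\cdot X_\theta ,$$
and let $Q(u,v)=u_tv_t-\langle\nabla u,\nabla v\rangle$. Differentiating the eikonal equation in $\xi$ gives
$$Q(s_\theta,s_\theta)=Q(s_\theta,y_\theta)=0. \tag{3.5}$$
We take $\Omega$ so small that $(t,X_\theta)$ are coordinates near $\overline\Omega$ for every $\theta$. The curves $X_\theta=\text{constant}$ are rays with velocity $-\nabla s_\theta/|\nabla s_\theta|$.

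In the next two formulas, the $O$-bounds hold for all $z$-derivatives as well. If $\alpha\in[0,\pi]$ is the angle between $\xi$ and $\theta$, homogeneity and Taylor's formula give
$$S(z,\xi)-\xi\cdot X_\theta(z)=O(|\xi|\alpha^2). \tag{3.6}$$
If $\alpha$ is the angle between $\theta$ and $\theta'$, then
$$c\alpha^2\leqslant Q(s_\theta,s_{\theta'})=O(\alpha^2),\qquad Q(s_\theta,y_{\theta'})=O(\alpha). \tag{3.7}$$
Indeed, $Q(s_\theta,s_{\theta'})=|\nabla s_\theta||\nabla s_{\theta'}|-\langle\nabla s_\theta,\nabla s_{\theta'}\rangle$ vanishes to second order at $\theta=\theta'$, and $\theta\mapsto\nabla s_\theta/|\nabla s_\theta|$ is a diffeomorphism of circles. The last bound follows from (3.5).

For smooth real $V$, define
$$[V]_\theta=\sup\Bigl\{\Bigl|\int_{X_\theta=X}\chi V\,dt\Bigr|:X\in\mathbb R^2,\ \chi\in C_c^\infty(\Omega;\mathbb R),\ \|\chi\|_{C^{13}}\leqslant1\Bigr\}.$$
Fix a closed arc $\Theta\subset S^1$, and put $[V]=\sup_{\theta\in\Theta}[V]_\theta$. Fix also $a\in C_c^\infty(\Omega)$. Unmarked norms in the next three results are those of $L^2(\mathbb R^2)$.

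LEMMA 3.4. *Let $c_0>1$ and $\lambda\geqslant1$. Suppose that $g,h\in L^2$ are supported in $\lambda/c_0\leqslant|\xi|\leqslant c_0\lambda$, and that $g(\xi)=0$ unless $\xi/|\xi|\in\Theta$. Then, with $C$ independent of $\lambda,g,h,V$,*
$$\Bigl|\int a\,(\operatorname{Re}Eg)(\operatorname{Re}Eh)\,V\Bigr|\leqslant C\bigl([V]+\|PV\|_{L^\infty(\Omega)}\bigr)\|g\|\|h\| .$$

*Proof.* We may suppose that $[V]+\|PV\|_{L^\infty}\leqslant1$. Call $F\in L^2(\mathbb R^2)$ a *$\theta$-profile* if $\hat F$ is supported in the given annulus, within angle $\lambda^{-1/2}$ of $\theta$ or $-\theta$.

Let $\theta\in\Theta$ and $\theta'\in S^1$ make an angle $\alpha$, and put $w=1+\lambda\alpha^2$. Let $F$ be a $\theta$-profile, let $G$ be a $\theta'$-profile, and let $c$ be smooth and supported in $\operatorname{supp}a$. We claim that, for a fixed integer $N$,
$$\Bigl|\int c\,F(X_\theta)G(X_{\theta'})V\Bigr|\leqslant Cw^{-1}\|c\|_{C^N}\|F\|\|G\|. \tag{3.8}$$

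We first prove this with $w^{17}$ in place of $w^{-1}$. For $\xi\in\operatorname{supp}\hat G$, formula (3.6), applied to $\xi$ or $-\xi$, shows that $\xi\cdot(X_{\theta'}-X_\theta)$ and its $z$-derivatives are $O(w)$. Take $a_1\in C_c^\infty(\Omega)$ equal to $1$ on $\operatorname{supp}a$. Regarding $\Omega$ as a subset of a period cube, we have
$$c(z)e^{i\xi\cdot(X_{\theta'}-X_\theta)}=a_1(z)\sum_{j\in\mathbb Z^3}c_j(\xi)e^{ij\cdot z},\qquad|c_j(\xi)|\leqslant C\|c\|_{C^{17}}w^{17}\langle j\rangle^{-17}.$$
The integral in (3.8) is therefore
$$\sum_j\int a_1e^{ij\cdot z}(FG_j)(X_\theta)V,\qquad\text{where }\hat G_j=c_j\hat G .$$
Integrating first along the rays $X_\theta=X$, we bound the $j$th term by $C\langle j\rangle^{13}\|F\|\|G_j\|$. Summing proves the preliminary bound, and so (3.8) when $\lambda\alpha^2\leqslant1$.

Now let $\lambda\alpha^2>1$. Regard $F$ as a function of $(s,y)=(s_\theta,y_\theta)$, and $G$ as a function of $(s',y')=(s_{\theta'},y_{\theta'})$. Define profiles $F_1,G_1$ by $\partial_sF_1=\lambda F$ and $\partial_{s'}G_1=\lambda G$. Their norms are comparable with those of $F$ and $G$. Put
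$$Z=\frac{c}{2\lambda^2Q(s,s')}\,F_1G_1 .$$
By (3.7), the coefficient here and its derivatives are $O((\lambda\alpha)^{-2})$.

Expand $PZ$. A derivative of a profile in $s$ or $s'$ costs $C\lambda$ in norm, and a derivative in $y$ or $y'$ costs $C\lambda^{1/2}$. The terms are of four kinds.

- The term containing $\partial_sF_1\,\partial_{s'}G_1$ is exactly $cFG$.
- The terms containing $\partial_s^2F_1$, $\partial_s\partial_yF_1$, or their analogues for $G_1$, vanish by (3.5).
- The terms containing $\partial_sF_1\,\partial_{y'}G_1$ or $\partial_yF_1\,\partial_{s'}G_1$ have size $(\lambda\alpha)^{-2}\alpha\lambda^{3/2}=(\lambda\alpha^2)^{-1/2}$, by (3.7).
- All others have size at most $(\lambda\alpha)^{-2}\lambda=(\lambda\alpha^2)^{-1}$.

Hence
$$cFG=PZ+w^{-1/2}\sum c'F'G'.$$
The sum has a bounded number of terms of the original kind, with $\|F'\|\|G'\|\leqslant C\|F\|\|G\|$ and $\|c'\|_{C^l}\leqslant C_l\|c\|_{C^{l+2}}$. Also,
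$$\Bigl|\int(PZ)V\Bigr|=\Bigl|\int Z\,PV\Bigr|\leqslant\|Z\|_{L^1}\leqslant Cw^{-1}\|c\|_{C^0}\|F\|\|G\| .$$
Applying this reduction $36$ times, and then the preliminary bound, proves (3.8).

Finally, divide $S^1$ into arcs of length between $\lambda^{-1/2}/2$ and $\lambda^{-1/2}$. Choose a point $\theta_l$ in each arc, lying in $\Theta$ whenever the arc meets $\Theta$. Write $g=\sum g_l$ and $h=\sum h_l$ accordingly. By (3.6), the function $a_1b\,e^{i(S-\xi\cdot X_{\theta_l})}$ has bounded $z$-derivatives on the $l$th sector. Its Fourier series gives, on $\operatorname{supp}a$,
$$Eg_l=\sum_je^{ij\cdot z}F_{l,j}(X_{\theta_l}),\qquad\|F_{l,j}\|\leqslant C_n\langle j\rangle^{-n}\|g_l\|\quad\text{for every }n,$$
where the $F_{l,j}$ are $\theta_l$-profiles. The same holds for $Eh_l$ and for the complex conjugates. By (3.8), the integral in the lemma is at most
$$C\sum_{l,l'}\bigl(1+\lambda|\theta_l-\theta_{l'}|^2\bigr)^{-1}\|g_l\|\|h_{l'}\| .$$
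Schur's test completes the proof. □

Now fix a real $\beta\in C^\infty(S^1)$ supported in $\Theta$. For $k\geqslant0$, put
$$\mu_k(\xi)=\beta(\xi/|\xi|)\bigl(\rho(2^{-k}|\xi|)-\rho(|\xi|)\bigr),\qquad\mu=\lim_{k\to\infty}\mu_k .$$

LEMMA 3.5. *For Schwartz functions $g$, uniformly in $k$,*
$$[\operatorname{Re}E(\mu_kg)]\leqslant C\bigl([\operatorname{Re}Eg]+\|g\|\bigr).$$

*Proof.* Fix $\theta\in\Theta$ and a function $\chi$ as in the definition of $[\,\cdot\,]_\theta$. Then
$$Hg(X):=\int_{X_\theta=X}\chi\,Eg\,dt=\int e^{iX\cdot\xi}p(X,\xi)g(\xi)\,d\xi,\qquad p=\int_{X_\theta=X}\chi b\,e^{i(S-\xi\cdot X)}dt .$$
Let $\alpha$ be the angle between $\xi$ and $\theta$, and put $w=1+|\xi|\alpha^2$. By (3.6), all derivatives of the last phase are $O(|\xi|\alpha^2)$. Its derivative along the ray is $Q(s_\theta,S)/|\nabla s_\theta|$, which is at least $c|\xi|\alpha^2$ by (3.7).

Thus each $X$-derivative of $p$ costs a factor $w$, and each integration by parts in $t$ gains $w^{-1}$. We take up to five derivatives and, if $w\geqslant2$, integrate by parts eight times. Since $p$ has compact support in $X$, its Fourier transform in $X$ satisfies
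$$|\hat p(\zeta,\xi)|\leqslant C\langle\zeta\rangle^{-5}w^{-3}. \tag{3.9}$$

Let $(\sigma,\eta)$ be coordinates along $\theta$ and $\theta^\perp$, and let $\beta'$ be the angular derivative of $\beta$. Define
$$\tilde\mu(\sigma,\eta)=\bigl(\rho(2^{-k}\sigma)-\rho(\sigma)\bigr)\Bigl(\beta(\theta)+\beta'(\theta)\frac\eta\sigma\,\rho\bigl(\eta|\sigma|^{-3/4}\bigr)\Bigr).$$
This is the Fourier transform of a measure whose total variation is bounded independently of $k$ and $\theta$. That is clear for the term containing $\beta(\theta)$. The other term equals
$$\beta'(\theta)\sum_{0\leqslant j<k}2^{-j/4}h(2^{-j}\sigma,2^{-3j/4}\eta)$$
for one fixed $h\in C_c^\infty(\mathbb R^2)$. Since $\tilde\mu$ is real and even, the measure is real. Hence
$$\|\operatorname{Re}\tilde\mu(D)Hg\|_{L^\infty}\leqslant C[\operatorname{Re}Eg]. \tag{3.10}$$

We next show that
$$|\tilde\mu(\xi+\zeta)-\mu_k(\xi)|\leqslant C\langle\zeta\rangle^2\langle\xi\rangle^{-1}w^2. \tag{3.11}$$
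Both multipliers are bounded, so we need only consider large $|\xi|$, with $|\zeta|\leqslant|\xi|^{1/2}$ and $\alpha\leqslant|\xi|^{-1/4}/4$. Put $\delta=\alpha^2+|\zeta|/|\xi|$. The coordinates of $\xi+\zeta$ then satisfy
$$\sigma=|\xi|(1+O(\delta)),\qquad|\eta|\leqslant\sigma^{3/4},$$
and $\eta/\sigma$ differs by $O(\delta)$ from the signed angle between $\theta$ and $\xi$. By Taylor's formula, the left side of (3.11) is $O(\delta)$, as required.

From (3.9) and (3.11),
$$\|\tilde\mu(D)Hg-H(\mu_kg)\|_{L^\infty}\leqslant C\int\frac{|g(\xi)|\,d\xi}{\langle\xi\rangle(1+|\xi|\alpha^2)}\leqslant C\|g\|,$$
because $\int(1+|\xi|\alpha^2)^{-2}d\alpha\leqslant C\langle\xi\rangle^{-1/2}$. Together with (3.10), this proves the lemma. □

PROPOSITION 3.6. *Let $g$ be a Schwartz function, and put $\Phi=\operatorname{Re}Eg$ and $\Psi=\operatorname{Re}E(\mu g)$. Then*
$$\Bigl|\int a\Psi^2\Phi\Bigr|\leqslant C\bigl([\Phi]+\|g\|\bigr)\|g\|^2 .$$

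*Proof.* Put $g_k=(\mu_{k+1}-\mu_k)g$, which is supported in $2^k\leqslant|\xi|\leqslant2^{k+2}$. Let $\Psi_k=\operatorname{Re}Eg_k$ and $V_k=\operatorname{Re}E(\mu_kg)$. For a large fixed integer $l$,
$$\Psi^2=\sum_{|j-k|\leqslant l}\Psi_j\Psi_k+2\sum_{k>l}\Psi_kV_{k-l}.$$
By Lemma 3.4 with $V=\Phi$, and Lemma 2.4(i), the first sum contributes at most $C([\Phi]+\|g\|)\sum\|g_k\|^2$.

For the second sum, let $h_k$ be the restriction of $g$ to $2^{k-l}\leqslant|\xi|\leqslant2^{k+l}$. Lemma 3.4 with $V=V_{k-l}$, and Lemma 3.5, give
$$\Bigl|\int a\Psi_k(\operatorname{Re}Eh_k)V_{k-l}\Bigr|\leqslant C\bigl([\Phi]+\|g\|\bigr)\|g_k\|\|h_k\| ,$$
and $\sum\|g_k\|\|h_k\|\leqslant C\|g\|^2$.

It remains to treat the same integral with $g-h_k$ in place of $h_k$. Its phases are $\pm S(z,\xi)\pm S(z,\xi')\pm S(z,\xi'')$, where
$$2^k\leqslant|\xi|\leqslant2^{k+2},\qquad|\xi'|\notin[2^{k-l},2^{k+l}],\qquad|\xi''|\leqslant2^{k-l+1}.$$
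Since $\partial_tS(z,\xi)$ is comparable with $|\xi|$, for large $l$ each phase has $t$-derivative of modulus at least $c(2^k+|\xi'|)$. Repeated integration by parts in $t$ bounds the integral by $C2^{-k}\|g\|^3$, which is summable. □

REMARK 3.7. The sectors in Lemma 3.4 are those of Seeger, Sogge and Stein [**14**], and the division by $Q(s,s')$ is a normal form in the spirit of Shatah [**15**]. The lemma resembles an inequality of Mizohata–Takeuchi type, but its proof depends on the bound for $PV$.

We can now prove the main inequality.

THEOREM 3.8. *Suppose that $\omega$ satisfies the conjugate control condition. Then there are $T,C>0$ such that*
$$\|\varphi\|_0\leqslant C\operatorname*{ess\,sup}_{\omega_T}\varphi^-\quad\text{for all }\varphi\in\mathcal W^0. \tag{3.12}$$

*Proof.* Convolution in time with a nonnegative mollifier turns an element of $\mathcal W^0$ into a smooth wave, and preserves lower bounds on a slightly shorter interval. So it suffices to consider smooth waves.

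Suppose that (3.12) fails for every $T$. After translation in time, there are waves $\varphi_n=2\operatorname{Re}e^{it\Lambda}u_n$ with
$$\|\varphi_n\|_0=1,\qquad\varphi_n\geqslant-1/n\quad\text{on }(-n,n)\times\omega .$$
By Lemma 2.6, every weak limit is zero. Thus $u_n\to0$ weakly in $L^2$ and strongly in $H^{-1}$. Pass to a subsequence as in Lemma 2.5. The measure $\nu$ has mass $1/4$. We show that $\nu(\mathcal G)=0$.

Let $v_0\in\mathcal G$ have base point $x_0$ and correspond to the direction $\theta_0$. Choose $\Omega\subset\mathbb R\times\omega$ and an arc $\Theta$ about $\theta_0$ so small that the points
$$\bigl(t,-\nabla s_\theta(z)/|\nabla s_\theta(z)|\bigr),\qquad z=(t,x)\in\Omega,\ \theta\in\Theta,$$
lie in a compact set $\mathcal K\subset\mathbb R\times\mathcal G$. Take $a,\beta\geqslant0$ with $a(0,x_0)>0$ and $\beta(\theta_0)>0$.

Let $g_n=\widehat{\zeta_0u_n}$, and define $\Phi_n,\Psi_n$ as in Proposition 3.6. By Lemma 2.4, $\Psi_n$ is bounded in $L^2(\Omega)$, and $\varphi_n-2\Phi_n\to0$ uniformly on $\Omega$. By Proposition 3.2, $[\varphi_n]\leqslant N_{\mathcal K}(\varphi_n)$ is bounded, and hence so is $[\Phi_n]$. Proposition 3.6 now shows that $\int a\Psi_n^2\varphi_n$ is bounded.

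For large $n$, the function $w_n=\varphi_n+1/n$ is nonnegative on $\Omega$, and $\int aw_n\to0$ by weak convergence. Therefore
$$\Bigl(\int a\Psi_nw_n\Bigr)^2\leqslant\int aw_n\int a\Psi_n^2w_n\longrightarrow0 .$$
It follows that $\int a\Psi_n\Phi_n\to0$. On the other hand,
$$2\int a\Psi_n\Phi_n=\operatorname{Re}\int aE(\mu g_n)\overline{Eg_n}+\operatorname{Re}\int aE(\mu g_n)Eg_n .$$
In the last integral, the phase $S(z,\xi)+S(z,\xi')$ has $t$-derivative at least $c(|\xi|+|\xi'|)$. Integration by parts bounds that integral by $C\|u_n\|_{H^{-1}}^2$, which tends to zero. By Lemmas 2.4(iii) and 2.5, $\nu$ vanishes near $v_0$.

Thus $\nu(\mathcal G)=0$. The same argument applies to $\varphi_n(t+\cdot)$ for each fixed $t$, so $\nu_t(\mathcal G)=0$. The images of the open set $\mathcal G$ under the geodesic flow cover $SM$. Hence $\nu=0$, which is a contradiction. □

Without conjugate points, the inequality fails even in a weaker norm. The proof uses the classical progressing wave expansion.

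THEOREM 3.9. *Suppose that some geodesic $\gamma$ has no pair of conjugate points. For every $T$ there are waves $\varphi_\varepsilon$ and a constant $C$ such that*
$$\varphi_\varepsilon\geqslant-C\ \text{ on }[0,T]\times M,\qquad\|\varphi_\varepsilon\|_{-2}\leqslant C,\qquad\|\varphi_\varepsilon\|_{-1/2}\to\infty\ \text{ as }\varepsilon\to0 .$$

*Proof.* Take polar coordinates $(r,\theta)$ about $\gamma(-1)$. They give a local diffeomorphism for $1/2<r<T+2$ and $\theta$ in a small arc about $\gamma'(-1)$. We may suppose that the curve $r=1$ is embedded. The metric is $dr^2+J^2d\theta^2$. With $\tau=t+1-r$,
$$P\bigl(a(r,\theta)h(\tau)\bigr)=(\mathcal Ta)h'+(\Lambda^2a)h,\qquad\mathcal T=2\partial_r+J_r/J .$$
Let $a_0=J^{-1/2}c(\theta)$, where $c\geqslant0$ is smooth, nonzero and compactly supported in the arc. Then $\mathcal Ta_0=0$. For $j=0,1$, solve $\mathcal Ta_{j+1}=-\Lambda^2a_j$ with $a_{j+1}=0$ at $r=1$.

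Let $h_0\geqslant0$ be a smooth function of integral $1$ supported in $(-\varepsilon,\varepsilon)$, where $\varepsilon<1/8$. Let $h_1,h_2$ be its successive primitives vanishing for $\tau<-\varepsilon$. Put
$$w_\varepsilon=\rho(8\tau)\sum_{j=0}^2a_jh_j(\tau).$$
For $0\leqslant t\leqslant T$, the functions $Pw_\varepsilon$ are bounded in $C^1$, uniformly in $\varepsilon$.

Transfer $w_\varepsilon$ to $M$ by summing over preimages, an operation which commutes with $P$. Then subtract the solution with source $Pw_\varepsilon$ and zero initial data, which is bounded in $C([0,T];H^2)$ and hence in $L^\infty$. This gives a wave $\varphi_\varepsilon$ which, on $[0,T]\times M$, differs from the nonnegative term $a_0h_0$ by a uniformly bounded function. Its initial data are bounded in $H^{-2}\times H^{-3}$.

At $t=0$, the term $a_0h_0$ tends to a nonzero smooth density on an arc. Such a measure is not in $H^{-1/2}$, because $\int_{\mathbb R}\langle\sigma\rangle^{-1}d\sigma=\infty$. By weak compactness, $\|\varphi_\varepsilon(0)\|_{H^{-1/2}}\to\infty$. □

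## 4. *Applications*

We apply Theorems 3.8 and 3.9 to the control system
$$u_{tt}-\Delta u+qu=f\quad\text{on }(0,T)\times M,\qquad f\geqslant0,\qquad f=0\text{ outside }\omega_T. \tag{4.1}$$
The state is $(u,u_t)$. Put $\mathcal H^r=H^{r+1}\times H^r$, normed by means of $\Lambda$, so that $\mathcal H^0$ is the energy space.

For $f\in L^1(\omega_T)$, Duhamel's formula gives a state which is continuous in time with values in $\mathcal H^{-2}$. The state $Rf$ reached from rest at time $T$ is characterized by
$$\langle Rf,\varphi\rangle=\int f\varphi\quad\text{for all waves }\varphi, \tag{4.2}$$
where $\langle(u_0,u_1),\varphi\rangle=(u_1,\varphi(T))-(u_0,\varphi_t(T))$. This pairing identifies the dual of $\mathcal H^r$ with $\mathcal W^{-r}$. Formula (4.2) also defines $Rf$ when $f$ is a finite measure on $[0,T]\times M$.

DEFINITION 4.1. System (4.1) is *positively controllable in time $T$* if, for all $z_0,z_1\in\mathcal H^0$, some nonnegative $f\in L^1(\omega_T)$ steers $z_0$ to $z_1$.

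THEOREM 4.2. *Suppose that $\omega$ satisfies the conjugate control condition. Then* (4.1) *is positively controllable in some time $T$. Moreover, there is a continuous map $\Gamma:\mathcal H^0\to L^1(\omega_T)$ such that*
$$\Gamma z\geqslant0,\qquad R\Gamma z=z,\qquad\|\Gamma z\|_{L^1}\leqslant C\|z\|_{\mathcal H^0}.$$

*Proof.* Take $T$ and $C$ from Theorem 3.8, and consider the convex set
$$\mathcal C=\{Rf:0\leqslant f\in C_c^\infty(\omega_T),\ \|f\|_{L^1}\leqslant C\}\subset\mathcal H^0 .$$
By (4.2), its support function at $\varphi\in\mathcal W^0$ is $C\operatorname{ess\,sup}_{\omega_T}\varphi^+$. This is at least $\|\varphi\|_0$, by (3.12) applied to $-\varphi$. By the Hahn–Banach theorem, the closure of $\mathcal C$ contains the unit ball.

A partition of unity on the unit sphere, followed by positively homogeneous extension, now gives a map $\Gamma_0$ with
$$\Gamma_0z\geqslant0,\qquad\|\Gamma_0z\|_{L^1}\leqslant C\|z\|,\qquad\|z-R\Gamma_0z\|\leqslant\tfrac12\|z\| .$$
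Both $\Gamma_0:\mathcal H^0\to L^1$ and $R\Gamma_0:\mathcal H^0\to\mathcal H^0$ are continuous. Put
$$\Gamma z=\sum_{j\geqslant0}\Gamma_0(I-R\Gamma_0)^jz ,$$
where the powers denote iterates. The series converges uniformly on bounded sets, and its image under $R$ telescopes to $z$.

To steer $z_0$ to $z_1$, apply $\Gamma$ to the difference between $z_1$ and the free evolution of $z_0$ at time $T$. □

REMARK 4.3. The last step follows Bartle and Graves [**2**]. The map $\Gamma_0$ plays the part of the $\gamma$-G inverse derivative of [**3**], with $\gamma=1/2$.

THEOREM 4.4. *Let $\omega=M$. The following statements are equivalent.*

(i) *Every geodesic of $M$ has a pair of conjugate points.*

(ii) *System* (4.1) *is positively controllable in some time.*

(iii) *Every state in $\mathcal H^{1/2}$ can be reached from rest, in a time which may depend on the state, with a nonnegative finite measure as control.*

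*If* (i) *fails, the states in $\mathcal H^r$ which can be reached as in* (iii) *form a meagre subset of $\mathcal H^r$, for each $r\in[0,1/2]$.*

*Proof.* Proposition 2.3 and Theorem 4.2 show that (i) implies (ii), and clearly (ii) implies (iii). By Baire's theorem, it remains to prove the last assertion.

Let $F_n\subset\mathcal H^r$ be the set of states reached at time $n$ with nonnegative measures of mass at most $n$. Since one may wait at rest before acting, every reachable state lies in some $F_n$. Each $F_n$ is closed, by (4.2) and weak* compactness.

Suppose that $F_n$ contains a ball of radius $\delta>0$. We may take its centre $z$ to be smooth. Applying (4.2) to the waves of Theorem 3.9, with $T=n$, gives
$$\langle z,\varphi_\varepsilon\rangle-\delta\|\varphi_\varepsilon\|_{-r}\geqslant-Cn .$$
The first term is bounded, while $\|\varphi_\varepsilon\|_{-r}\to\infty$. This is a contradiction, so every $F_n$ is nowhere dense. □

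REMARK 4.5. Condition (i) holds when the curvature is positive, by Sturm's comparison theorem. It fails when $\pi_1(M)$ is infinite, since the universal cover then contains a minimizing line. So only the sphere and the projective plane carry metrics for which (4.1) is positively controllable. Even on these, one closed geodesic along which $K\leqslant0$ prevents it.

The assumption on $q$ cannot be dropped. If the lowest eigenvalue of $-\Delta+q$ is nonpositive and $e>0$ is its eigenfunction, then $\int u(t)e\geqslant0$ for every solution of (4.1) starting from rest.

Next, we allow a nonlinear term, with no smallness assumption.

THEOREM 4.6. *Let $\omega$ and $T$ be as in Theorem* 4.2*, and let $g:\mathbb R\to\mathbb R$ be bounded and continuous. For all $z_0,z_1\in\mathcal H^0$, there are a nonnegative $f\in L^1(\omega_T)$ and a solution $u\in L^1((0,T)\times M)$, in the sense of Duhamel's formula, of*
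$$u_{tt}-\Delta u+qu+g(u)=f$$
*with initial state $z_0$ and final state $z_1$.*

*Proof.* Let $\mathcal Dh$ be the solution of $Pu=h$ with zero initial data. By [**14**], the operators $\Lambda^{-3/4}e^{it\Lambda}$, which have order less than $-1/2$, are bounded on $L^1(M)$ uniformly for $|t|\leqslant T$. The operator $\Lambda^{-1/4}$ is compact on $L^1(M)$, so $(I-e^{-\varepsilon\Lambda^2})\Lambda^{-1/4}\to0$ in norm. Hence, on $L^1((0,T)\times M)$, the operator $\mathcal D$ is the norm limit of the operators $e^{-\varepsilon\Lambda^2}\mathcal D$. These have continuous kernels, so $\mathcal D$ is compact.

Let $u^0$ be the free solution with initial state $z_0$, and let $z^0$ be its final state. On the closed convex set
$$\mathcal B=\{h\in L^2((0,T)\times M):|h|\leqslant\sup|g|\},$$
define
$$f_h=\Gamma(z_1-z^0-Rh),\qquad u_h=u^0+\mathcal D(f_h+h).$$
Each $u_h$ joins $z_0$ to $z_1$. The map $h\mapsto u_h$ is continuous into $L^1$ and has relatively compact range. Since $g$ is bounded and continuous, $h\mapsto-g(u_h)$ is a continuous map of $\mathcal B$ into a compact subset of $\mathcal B$. Schauder's theorem gives a fixed point $h$, and we take $f=f_h$ and $u=u_h$. □

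On the round sphere, a shorter argument gives better controls.

THEOREM 4.7. *Let $M$ be the unit sphere, and suppose that $\omega$ meets every great circle. Then* (4.1) *is positively controllable in some time $T$, with controls in $L^2(\omega_T)$.*

*Proof.* Arguing as in Theorem 4.2, it suffices to show that $\|\varphi\|_0\leqslant C\|\varphi^-\|_{L^2(\omega_T)}$ for some $T$. If this fails, there are waves with $\|\varphi_n\|_0=1$ and $\varphi_n^-\to0$ in $L^2(I\times\omega)$ for every bounded interval $I$. By Lemma 2.6, $\|\varphi_n\|_{-1}\to0$.

The eigenvalues of $-\Delta+1/4$ are $(j+1/2)^2$, so waves with $q=1/4$ change sign after time $2\pi$. For general $q$, Duhamel's formula therefore gives
$$\|\varphi_n(t+2\pi)+\varphi_n(t)\|_{L^2}\leqslant C\|\varphi_n\|_{-1}\longrightarrow0 .$$
Hence $\varphi_n^+\to0$ in $L^2(I\times\omega)$ as well. This contradicts the inequality $\|\varphi\|_0\leqslant C\|\varphi\|_{L^2(I\times\omega)}$, which holds for long $I$ under the geometric control condition [**1**, **13**]. □

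REMARK 4.8. Theorem 4.7 verifies the linear hypothesis of [**3**, Theorem 4.5] for the positive cone of $L^2(\omega)$, which has empty interior. On a general surface, our controls are only integrable, and the state need not have finite energy at intermediate times. We have not shown that $L^2$ controls suffice there, or that the conjugate control condition is necessary when $\omega\neq M$. Dimension two is essential to the proof of Lemma 3.1(ii), which uses the fact that all normal Jacobi fields vanishing at one point vanish together at each conjugate point.
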